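\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\alt}{\mathrm{alt}}

\title{Sharper Rate Bounds for List-Decoding from\\ Both Insertions and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the capacity of $q$-ary codes that are list-decodable from a $\gamma$ fraction of insertions together with a $\delta$ fraction of deletions. We give an outer bound that is strictly smaller than that of Haeupler and Shahrasbi wherever $\delta>0$ and the capacity is positive. At relative distance $\eps$ from any fixed point of the zero-rate boundary off the two axes, we show that the capacity is $O(\eps^3)$, whereas their bound is $\Omega(\eps^2)$. With a new inner bound, we also determine the capacity up to an additive $O(q^{-1/2})$ for fixed $\gamma$ and $\delta$, and through second order for fixed $q$ as $\gamma+\delta\to0$.
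\end{abstract}

\section{Introduction}

For substitution errors, the best rate of a list-decodable code follows from a volume computation, because all Hamming balls of a given radius have the same size. Insertions and deletions do not allow this. The number of words reachable from a codeword depends on its structure, and one word may be reachable in many ways. Both difficulties are most pronounced when the two kinds of errors occur together, which is the setting of this paper.

A code $C\subseteq[q]^n$ is \emph{$(\gamma,\delta,L)$-list-decodable} if no word can be obtained from more than $L$ codewords by at most $\gamma n$ insertions and at most $\delta n$ deletions. For $q\ge2$, $\gamma\ge0$ and $0\le\delta<1$, the \emph{capacity} $C_q(\gamma,\delta)$ is the supremum of $\lim\frac1n\ln|C_n|$ over families of such codes with $L$ polynomial in $n$. We measure rates in nats, so dividing by $\ln q$ gives the usual rate in $[0,1]$. All our outer bounds hold even for list size $e^{o(n)}$, and all our inner bounds are approached with constant list size.

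It is known where the capacity is positive. Let $\Gamma_q$ be the polygonal path through the points
\[
V_k=\Big(\frac{k(k-1)}q,\;1-\frac kq\Big),\qquad k=1,\dots,q.
\]
Guruswami, Haeupler and Shahrasbi \cite[Theorem 1.3]{GHS} proved that $C_q>0$ exactly on the \emph{resilience region} $F_q=\{(1-\eps)V: V\in\Gamma_q,\ 0<\eps\le1\}$. The question is how large the capacity is inside $F_q$. The best general outer bound that we know of is due to Haeupler and Shahrasbi \cite{HS}. We denote it by $\HS_q(\gamma,\delta)$.

\subsection{Our Results}

Let $h$ be the binary entropy function in nats, and put
\[
\Phi_q(\gamma,\delta)=(1-\delta)\ln q-h(\delta)-(1-\delta+\gamma)\,h\Big(\frac{\gamma}{1-\delta+\gamma}\Big).
\]

Our first result is an explicit outer bound $U_q$ for all $q,\gamma,\delta$ (Theorem~\ref{thm:outer}). It is strictly below $\HS_q$ at every point of $F_q$ with $\delta>0$ (Theorem~\ref{thm:strict}). On the remaining line $\delta=0$ there is nothing to improve, since $\HS_q$ is the capacity there. The new bound implies that, for every $k\in\{1,\dots,q\}$,
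\begin{equation}\label{eq:Rk}
C_q(\gamma,\delta)\le R_k(\gamma,\delta):=\Phi_q(\gamma,\delta)+\delta\ln\frac q{q-k}+\gamma\ln\frac k{k-1},
\end{equation}
with the convention $0\cdot\infty=0$. In \cite{HS} this inequality is obtained only for $\delta=1-k/q$.

Our second result improves on $\HS_q$ by an unbounded factor near the zero-rate boundary. For each $q$ and each $V\in\Gamma_q$ other than the endpoints $V_1,V_q$, Theorem~\ref{thm:cubic} shows that
\[
C_q\big((1-\eps)V\big)=O(\eps^3),\qquad\text{whereas}\qquad \HS_q\big((1-\eps)V\big)=\Omega(\eps^2),
\]
with constants depending on $q$ and $V$. At the two endpoints the capacity is $\Theta(\eps^2)$. Mixing the two kinds of errors therefore changes the order at which the rate vanishes.

We complement these results with an inner bound (Theorem~\ref{thm:inner}). For $\delta\le1-1/q$ and $\gamma\le(q-1)(1-\delta)$ it is at least
\[
\Psi_q(\gamma,\delta):=\Phi_q(\gamma,\delta)+(\gamma+\delta)\ln\frac q{q-1}.
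\]
As an example, for $q=5$ and $\gamma=\delta=0.2$, the bounds of \cite{HS} place the capacity in $[0.331,0.667]$ and ours place it in $[0.402,0.528]$. In two limits we determine the capacity more precisely. For fixed $\gamma,\delta$ and $q\to\infty$, we get $C_q=\Phi_q+O(q^{-1/2})$ (Corollary~\ref{cor:tight}). For every fixed $q\ge2$ and $\sigma=\gamma+\delta\to0$, refinements of both bounds give (Theorem~\ref{thm:low})
\[
C_q(\gamma,\delta)=\Psi_q(\gamma,\delta)+\frac{3q-2}{(q-1)^2}\,\gamma\delta+O\big(\sigma^{5/2}\ln^2(1/\sigma)\big).
\]
We do not determine the capacity at a general point of $F_q$, and we do not claim that the exponent $3$ is optimal.

\subsection{Related Work}

\subsubsection{Large Alphabets}
Haeupler, Shahrasbi and Sudan \cite{HSS} showed that $C_q/\ln q\to1-\delta$ as $q\to\infty$, with efficient codes. The next term is not identified by the bounds of \cite{HS}. For instance, at $\delta=1-k/q$ the value $R_k$ exceeds $\Phi_q$ by at least $\delta\ln(1/\delta)$, however large $q$ is.

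\subsubsection{Error Resilience}
Guruswami and Wang \cite{GW} found the zero-rate threshold for binary deletions. Johnson-type bounds \cite{WZ,HY,Yang} give list-decodability from minimum edit distance. The region $F_q$ was determined in \cite{GHS}, where the adversary turns the codeword into a periodic word over a sub-alphabet. Lemma~\ref{lem:periodic} is a randomized form of that strategy.

\subsubsection{One Kind of Error}
The outer bounds of \cite{HSS} use two ideas: averaging over a random received word for insertions, and deleting the rarest symbols for deletions. Con, Doron and Ribeiro \cite{CDR} recently proved that the insertion bound is tight for $q=2$, using codewords drawn from a two-state Markov chain. They also bounded $C_2(0,\delta)$ by the capacity of the random deletion channel, and proved $C_2(0,\delta)=\ln2-h(\delta)+o(\delta)$.

Their Lemma 3.2 is the closest precursor of our method. It tunes the chain so that a generating function changes by the same factor whichever symbol is read. We construct chains with this property for the adversary in Section~\ref{sec:drift}. In Section~\ref{sec:inner} we extend their analysis of Markov codes to all alphabets and to mixed errors. For random deletions, low-noise expansions of the capacity were developed by Kanoria and Montanari \cite{KM}.

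\subsubsection{Both Kinds of Errors}
Uniformly random codes are analyzed in \cite{LTX,HS}. In our notation the inner bound of \cite[Theorem 3.3]{HS} is $\Psi_q-\gamma\ln\frac q{q-1}$. The outer bound of \cite[Theorems 2.4--2.6]{HS} first keeps the $k$ most frequent symbols and then applies the insertion bound. At the point $(\gamma,1-k/q)$ this gives the value $f_k(\gamma)=R_k(\gamma,1-k/q)$ for $\gamma\le k(k-1)/q$, and $f_k(\gamma)=0$ for larger $\gamma$. Time sharing then gives
\[
\HS_q(\gamma,\delta)=\inf\Big\{\sum_k\theta_kf_k(\gamma_k)\ :\ (\gamma,\delta)=\sum_k\theta_k\big(\gamma_k,1-\tfrac kq\big)\text{ is a convex combination}\Big\}.
\]

\section{Outer Bounds}

\subsection{Rate Bounds from Random Received Words}

Fix weights $a,b\in(0,1)$ for a deletion and an insertion. For finite words $x,y$ let
\[
K(x,y)=a^{|x|-\LCS(x,y)}\,b^{|y|-\LCS(x,y)},
\]
where $\LCS$ is the length of a longest common subsequence. For an infinite word $y$ let $K(x,y)=\max_{j\ge0}K(x,y_{\le j})$. Here $y_{\le j}$ is the prefix of length $j$, and $y_{>j}$ will denote the rest.

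Equivalently, $K(x,y)$ is the largest weight of an \emph{alignment}. This is a lattice path from $(0,0)$ to some $(|x|,j)$ whose steps are deletions $(1,0)$ of weight $a$, insertions $(0,1)$ of weight $b$, and matches $(1,1)$ of weight $1$. A match may end at $(i,j)$ only if $x_i=y_j$, and weights are multiplied along the path. For infinite $y$ and symbols $c\ne d$, the usual recursion for $\LCS$ gives
\begin{equation}\label{eq:rec}
K(cx,cy)=K(x,y),\qquad K(cx,dy)=\max\{aK(x,dy),\,bK(cx,y)\}.
\end{equation}
Since one extra symbol increases $\LCS$ by $0$ or $1$, we also have
\begin{equation}\label{eq:lip}
K(cx,y)\ge aK(x,y),\qquad bK(x,y)\le K(x,cy)\le K(x,y)/a.
\end{equation}

Call $\lambda>0$ \emph{attainable at $(a,b)$} if for every $n$ there is a random infinite word $Y$ such that
\[
\E K(x,Y)\ge\lambda^n/8\qquad\text{for all }x\in[q]^n.
\]
The factor $8$ leaves room to mix two strategies. The following lemma combines the Lagrangian form of the rate-distortion function \cite{Berger} with Fano's inequality.

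\begin{lemma}\label{lem:reduce}
If $\lambda(a,b)$ is attainable at $(a,b)$ for all $a,b\in(0,1)$, then
\[
C_q(\gamma,\delta)\le\rho:=\sup_{0<a,b<1}\ln\frac{a^\delta b^\gamma}{\lambda(a,b)}.
\]
\end{lemma}

\begin{proof}
Assume $\rho<\infty$. Fix a length $t$ and a distribution $P$ on $[q]^t$. Consider channels $W$ from $[q]^t$ to words of length at most $qt$. For input distribution $P$, let $I(W)$ be the mutual information, and let $d(W)$ and $i(W)$ be the expectations of $t-\LCS(x,y)$ and $|y|-\LCS(x,y)$.

Given $(a,b)$, let $Y$ attain $\lambda=\lambda(a,b)$ at length $t$. Define a distribution $Q$ by choosing $j\in\{0,\dots,qt\}$ uniformly, and outputting $Y_{\le j}$ if $j<qt$ and $z=(12\cdots q)^t$ otherwise. Every $y$ of length at least $qt$ has $K(x,y)\le b^{(q-1)t}=K(x,z)$. Hence
\[
Z(x):=\sum_yQ(y)K(x,y)\ge\frac{\lambda^t}{8(qt+1)}.
\]
The channel $W(y|x)=Q(y)K(x,y)/Z(x)$ satisfies $I(W)\le\E\ln\frac{W(y|x)}{Q(y)}$, and so
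\begin{equation}\label{eq:lagr}
I(W)+(\delta t-d(W))\ln a+(\gamma t-i(W))\ln b\le t\rho+\ln(8qt+8).
\end{equation}
The left side is convex and continuous in $W$, which ranges over a compact convex set, and it is affine in $(\ln a,\ln b)$. By the minimax theorem \cite{Sion}, a single $W$ satisfies \eqref{eq:lagr} for all $(a,b)$. Letting $a\to0$, or $b\to0$, or $a,b\to1$, shows respectively that $d(W)\le\delta t$, $i(W)\le\gamma t$ and $I(W)\le t\rho+\ln(8qt+8)$. Now modify $W$ to copy its input with probability $1/t$. This multiplies $d$ and $i$ by $1-1/t$ and, by convexity, increases $I$ by at most $\ln q$.

Let $C$ be a $(\gamma,\delta,L)$-list-decodable code of length $n$. Cut each codeword into $N=\lfloor n/t\rfloor$ blocks and a remainder. There is a subcode $C'$ of size at least $|C|/(n+1)^{q^t}$ in which all codewords have the same empirical distribution $P$ of blocks. Take $X$ uniform in $C'$, send its blocks independently through the channel $W$ found for $P$, copy the remainder, and let $Y'$ be the concatenated output.

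By Chebyshev's inequality, both error budgets are respected with probability $1-o(1)$ as $n\to\infty$. A budget of zero is respected almost surely. Fano's inequality for lists gives $H(X|Y')\le\ln L+o(n)$. The block marginals of $X$ average to $P$, so concavity of mutual information in the input gives $I(X;Y')\le N\,I(W)+t\ln q$. Therefore
\[
\frac{\ln|C|}n\le\rho+\frac{\ln(8qt+8)+\ln q}t+\frac{\ln L}n+o(1).
\]
Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\subsection{A Stronger Bound Using a Drifting Sub-Alphabet}\label{sec:drift}

For $k\in\{1,\dots,q\}$ define
\[
M_k=\frac1{k-(k-1)b},\qquad
\lambda_k=\frac kqM_k+\Big(1-\frac kq\Big)a,\qquad
\bar\lambda_k=M_k^{k/q}a^{1-k/q}.
\]
Suppose that the received word is uniform over a fixed set of $k$ symbols. Then a codeword symbol in the set contributes a factor $M_k$ on average, and any other symbol contributes $a$. This leads to the geometric mean $\bar\lambda_k$, which corresponds to the bound of \cite{HS}. We let the set change as the received word is generated. At the right speed of change, the geometric mean is replaced by the arithmetic mean $\lambda_k$, for every codeword.

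Suppose $M_k>a$ and let $p=(1-k/q)(1-a/M_k)$. The \emph{drifting word of order $k$} is generated as follows. Start with a uniformly random $k$-subset $H_0$ of $[q]$. Given $H_{j-1}$, choose $Y_j$ uniformly in $H_{j-1}$. With probability $1-p$ set $H_j=H_{j-1}$. Otherwise obtain $H_j$ by replacing $Y_j$ with a uniformly random symbol outside $H_{j-1}$. For $k=q$ we have $p=0$, and the word is uniformly random.

\begin{lemma}\label{lem:drift}
Let $M_k>a$, let $Y$ be the drifting word of order $k$, and let $S(x)=\E K(x,Y)$. Then $S(cx)\ge\lambda_kS(x)$ for every symbol $c$ and finite word $x$.
\end{lemma}

\begin{proof}
Let $G^+(x)$ and $G^-(x)$ be the expectations of $K(x,Y)$ given $c\in H_0$ and given $c\notin H_0$, with $G^-=0$ if $k=q$. Thus $S=\frac kqG^++(1-\frac kq)G^-$.

Condition on $c\in H_0$ and let $T$ be the first index with $Y_T=c$. The symbol $c$ cannot leave the set before it is output. So $T$ is geometric with parameter $1/k$, and $\E b^{T-1}=M_k$. The process is invariant under permutations of $[q]$ that fix $c$. Hence, given $T$, the set $H_T$ is with probability $1-p$ uniform among the sets containing $c$, and with probability $p$ uniform among the other sets. By \eqref{eq:rec} and \eqref{eq:lip}, $K(cx,Y)\ge b^{T-1}K(x,Y_{>T})$. When $c\notin H_0$ we use $K(cx,Y)\ge aK(x,Y)$ instead. Since $M_k(1-p)=\lambda_k$, we obtain
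\begin{equation}\label{eq:matrix}
\begin{pmatrix}G^+(cx)\\G^-(cx)\end{pmatrix}\ge
\begin{pmatrix}\lambda_k&M_kp\\0&a\end{pmatrix}
\begin{pmatrix}G^+(x)\\G^-(x)\end{pmatrix}.
\end{equation}
Finally, $\frac kqM_kp+(1-\frac kq)a=(1-\frac kq)\lambda_k$. So $(\frac kq,1-\frac kq)$ is a left eigenvector of this matrix with eigenvalue $\lambda_k$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm:outer}
For all $q\ge2$, $\gamma\ge0$ and $0\le\delta<1$,
\[
C_q(\gamma,\delta)\le U_q(\gamma,\delta):=\sup_{0<a,b<1}\ \min_{1\le k\le q}\ \ln\frac{a^\delta b^\gamma}{\lambda_k(a,b)}\ \le\ \min_{1\le k\le q}R_k(\gamma,\delta).
\]
\end{theorem}

\begin{proof}
Every $\lambda_k$ is attainable. If $M_k>a$, this follows from Lemma~\ref{lem:drift}, because $S=1$ on the empty word. Otherwise $\lambda_k\le a$, and deleting everything gives $K(x,y)\ge a^{|x|}$. Lemma~\ref{lem:reduce} with $\lambda=\max_k\lambda_k$ gives the first inequality.

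For the second, let $r,s\in[0,1)$. Maximizing over $sb$ gives
\begin{equation}\label{eq:ins}
b^\gamma(1-sb)^{1-\delta}\le s^{-\gamma}\exp\Big(-(1-\delta+\gamma)\,h\big(\tfrac\gamma{1-\delta+\gamma}\big)\Big).
\end{equation}
The weighted AM--GM inequality says $x+y\ge e^{h(\delta)}x^\delta y^{1-\delta}$ for $x,y\ge0$. Together these give
\begin{equation}\label{eq:legendre}
\ln(a^\delta b^\gamma)-\ln\Big(ra+\frac1{q(1-sb)}\Big)\le\Phi_q(\gamma,\delta)-\delta\ln r-\gamma\ln s.
\end{equation}
For $r=1-k/q$ and $s=1-1/k$, the large bracket is $\lambda_k$ and the right side is $R_k$.
\end{proof}

\begin{theorem}\label{thm:strict}
If $(\gamma,\delta)\in F_q$ and $\delta>0$, then $U_q(\gamma,\delta)<\HS_q(\gamma,\delta)$.
\end{theorem}

\begin{proof}
We have $f_k(\gamma)\ge\ln(a^{1-k/q}b^\gamma/\bar\lambda_k)$ for all $\gamma\ge0$. For $\gamma\le k(k-1)/q$ this is \eqref{eq:ins} with $s=1-1/k$ and $\delta=1-k/q$. For larger $\gamma$ it follows from $M_k\ge b^{k-1}$. So every convex combination in the definition of $\HS_q$ satisfies
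\begin{equation}\label{eq:HSdual}
\sum_k\theta_kf_k(\gamma_k)\ge\ln(a^\delta b^\gamma)-\sum_k\theta_k\ln\bar\lambda_k.
\end{equation}
Moreover $\bar\lambda_q=\lambda_q$, and
\begin{equation}\label{eq:strict}
\bar\lambda_k<\max_j\lambda_j\qquad\text{for }k<q,\ 0<a<1,\ 0\le b\le1.
\end{equation}
Indeed, if $M_k\ne a$ then $\bar\lambda_k<\lambda_k$ by strict AM--GM, and if $M_k=a$ then $\bar\lambda_k=a<\lambda_1$.

The function $a^\delta b^\gamma/\max_j\lambda_j$ extends continuously to $[0,1]^2$. Its maximum there is $e^{U_q}\ge e^{C_q}>1$. At a maximizer we have $a>0$ because $\delta>0$, and $a<1$ because $\lambda_1(1,b)=1$. Apply \eqref{eq:HSdual} at this point, by continuity if $b\in\{0,1\}$. Every admissible combination has $\sum_{k<q}\theta_k\ge\delta$. By \eqref{eq:strict}, its value therefore exceeds $U_q$ by a positive amount that does not depend on the combination.
\end{proof}

\subsection{A Cubic Bound Near the Resilience Boundary}

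The guarantee of Lemma~\ref{lem:drift} is the same for all codewords. Near $\Gamma_q$ we gain more by distinguishing two cases. A word with many runs embeds cheaply into a periodic word. A word with few runs has long runs, and on these the drifting word does better than Lemma~\ref{lem:drift} promises. Throughout this subsection, write
\[
a=e^{-\alpha},\qquad b=e^{-\beta},\qquad \mu_k=\alpha\Big(1-\frac kq\Big)+\beta\,\frac{k(k-1)}q.
\]
Since $M_k\ge b^{k-1}$, we have $\lambda_k\ge\bar\lambda_k\ge e^{-\mu_k}$. In particular $e^{-\mu_k}$ is attainable. Let $r(x)$ be the number of indices $i$ with $x_i\ne x_{i+1}$.

\begin{lemma}\label{lem:periodic}
For $2\le k\le q$ there is a random infinite word $Y$ with $\ln\E K(x,Y)\ge-\mu_k|x|+\beta r(x)/q^2$ for all $x$.
\end{lemma}

\begin{proof}
Let $Y$ repeat a uniformly random sequence of $k$ distinct symbols. Delete all other symbols from $x$ and embed the rest greedily in $Y$. Each surviving symbol needs at most $k-1$ insertions, and at most $k-2$ if it differs from the preceding survivor. Each unequal adjacent pair of $x$ survives with probability at least $1/q^2$. In expectation we thus use $(1-k/q)|x|$ deletions and at most $k(k-1)|x|/q-r(x)/q^2$ insertions. Jensen's inequality finishes the proof.
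\end{proof}

The gain on long runs arises as follows. If the symbol of a run is about to enter the drifting set, then a few insertions are cheaper than deleting the run.

\begin{lemma}\label{lem:runs}
Let $1\le k\le q-1$ and $\alpha\ge(k-\frac12)\beta$, and let $t$ be an integer with $12q\le t\le1/\alpha$. Then $M_k>a$, and the drifting word of order $k$ satisfies
\[
S(c^tx)\ge\big(1+\Omega(\alpha^2t^2)\big)\lambda_k^t\,S(x)
\]
for every symbol $c$ and word $x$. The implied constant depends only on $q$.
\end{lemma}

\begin{proof}
The hypotheses give $\beta\le2\alpha$ and $\alpha\ge\ln(M_k/a)\ge\alpha-(k-1)\beta\ge\alpha/(2k-1)$. Hence $p=\Theta(\alpha)$ and $\lambda_k\ge\bar\lambda_k\ge ae^{\alpha/(2q)}$. Define $G^\pm$ as in the proof of Lemma~\ref{lem:drift}, and let
\[
\Delta=G^-(c^tx)-a^tG^-(x)=\E\big[K(c^tx,Y)-a^tK(x,Y)\bigm|c\notin H_0\big].
\]
Iterating \eqref{eq:matrix} $t$ times gives a vector inequality whose second coordinate has slack exactly $\Delta$. Multiplying it by the left eigenvector yields
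\[
S(c^tx)\ge\lambda_k^tS(x)+\Delta/q.
\]
As $\lambda_k\le1$, it suffices to show $\Delta=\Omega(\alpha^2t^2)S(x)$.

Condition on $c\notin H_0$ and let $T$ be the first index with $c\in H_T$. It is geometric with parameter $p/(q-k)$. By symmetry, given $T$, the set $H_T$ is uniform among the sets containing $c$. By \eqref{eq:lip},
\[
K(c^tx,Y)\ge b^TK(c^tx,Y_{>T}),\qquad K(x,Y)\le a^{-T}K(x,Y_{>T}).
\]
Also $G^+(c^tx)\ge\lambda_k^tG^+(x)$ by \eqref{eq:matrix}. The integrand defining $\Delta$ is nonnegative, so we may restrict it to the event $T\le t/(12q)$:
\[
\Delta\ge\sum_{1\le j\le t/(12q)}\Pr[T=j]\,\big(b^j\lambda_k^t-a^{t-j}\big)\,G^+(x).
\]
For these $j$ we have
\[
b^j\lambda_k^t-a^{t-j}\ge a^{t-j}\big(e^{\alpha t/(2q)-3\alpha j}-1\big)\ge\frac{\alpha t}{4eq}.
\]
Since $12q\le t\le1/\alpha$, the probabilities in the sum add up to $\Omega(\alpha t)$. So $\Delta=\Omega(\alpha^2t^2)G^+(x)$.

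It remains to show $G^+(x)=\Omega(S(x))$. Given $c\in H_0$, the first index $T'$ with $c\notin H_{T'}$ is geometric with parameter $p/k$. Given $T'$, the set $H_{T'}$ is uniform among the sets avoiding $c$. By \eqref{eq:lip} and Jensen's inequality,
\[
G^+(x)\ge\E[b^{T'}]\,G^-(x)\ge e^{-\beta k/p}G^-(x)=\Omega(G^-(x)).
\]
Since $S$ is an average of $G^+$ and $G^-$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:cubic}
Fix $q\ge2$ and $V=(\gamma_0,\delta_0)\in\Gamma_q\setminus\{V_1,V_q\}$. As $\eps\to0^+$,
\[
C_q\big((1-\eps)V\big)=O(\eps^3)\qquad\text{and}\qquad\HS_q\big((1-\eps)V\big)=\Omega(\eps^2).
\]
The implied constants depend on $q$ and $V$.
\end{theorem}

\begin{proof}
Write $V=(1-\theta)V_k+\theta V_{k'}$ with $0<\theta<1$, where $k'=k$ if $V$ is a vertex and $k'=k+1$ otherwise. Then $k\le q-1$, $k'\ge2$ and $\gamma_0,\delta_0>0$. Put
\[
\mu=\alpha\delta_0+\beta\gamma_0=(1-\theta)\mu_k+\theta\mu_{k'}.
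\]
We claim that, for some constant $\eta>0$, the number $\exp(-\mu+\eta\min\{\mu,\mu^{3/2}\})$ is attainable for all $\alpha,\beta>0$. For $\eps\le\eta$, Lemma~\ref{lem:reduce} then gives
\[
C_q\big((1-\eps)V\big)\le\sup_{\mu>0}\big(\eps\mu-\eta\min\{\mu,\mu^{3/2}\}\big)\le\eps^3/\eta^2.
\]
We prove the claim in four cases, using $\mu_{j+1}-\mu_j=(2j\beta-\alpha)/q$.

\emph{Case 1: $\alpha<(k-\frac12)\beta$.} Here $\mu=O(\beta)$. If $k'=k+1$ then $\mu-\mu_k\ge\theta\beta/q$. If $k'=k$ then $k\ge2$ and $\mu-\mu_{k-1}\ge\beta/(2q)$. Either way, $e^{-\mu+\Omega(\mu)}$ is attainable.

\emph{Case 2: $\alpha>2q\beta$.} Here $\mu=O(\alpha)$, and $\mu_j-\mu_{j+1}\ge\alpha/q^2$ for all $j<q$. So $\mu-\mu_q\ge(1-\theta)\alpha/q^2$, with the same conclusion.

\emph{Case 3: $(k-\frac12)\beta\le\alpha\le2q\beta$ and $\mu\le\mu_*$, for a small constant $\mu_*>0$.} Now $\alpha,\beta=\Theta(\mu)$, and Lemma~\ref{lem:runs} applies with $t=\lceil\alpha^{-1/2}\rceil$. A word $x$ of length $n$ has $r(x)+1$ runs, so it contains at least $n/t-r(x)-1$ disjoint constant blocks of length $t$. Apply Lemma~\ref{lem:runs} to these blocks and Lemma~\ref{lem:drift} to the remaining symbols. Since $\alpha^2t^2\ge\alpha\ge\beta/2$, for every sufficiently small constant $\eta'>0$ we get
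\[
\ln S(x)\ge-\mu_kn+\eta'\beta\,\big(n/t-r(x)-1\big).
\]
Take $\eta'\le\theta/q^2$. Average this bound, with weight $1-\theta$, and the bound of Lemma~\ref{lem:periodic} for $k'$, with weight $\theta$. The coefficient of $r(x)$ in the average is nonnegative. So for each $x$, one of the two random words satisfies
\[
\ln\E K(x,Y)\ge-\mu n+(1-\theta)\eta'\beta\,(n/t-1).
\]
Choose between the two words by a fair coin. Since $\beta/t=\Theta(\mu^{3/2})$ and $\frac12e^{-\eta'\beta}\ge\frac18$, the number $e^{-\mu+\Omega(\mu^{3/2})}$ is attainable.

\emph{Case 4: $\mu\ge\mu_*$.} If $\mu\ge2\ln q$, use $\lambda_1\ge1/q\ge e^{-\mu/2}$. On the compact set where $\alpha,\beta\ge0$ and $\mu_*\le\mu\le2\ln q$, the continuous function $\mu+\ln\max_j\lambda_j$ is positive. Indeed, $\lambda_1=1$ when $\alpha=0$, and for $\alpha>0$ inequality \eqref{eq:strict} gives $\max_j\lambda_j>\bar\lambda_k^{1-\theta}\bar\lambda_{k'}^{\theta}\ge e^{-\mu}$. The function is therefore bounded below by a positive constant there. This proves the claim.

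For the statement about $\HS_q$, take $\alpha=2k\beta$. Then $\min_j\mu_j=\mu_k=\mu_{k+1}=\mu$, and $\ln\bar\lambda_j=-\mu_j+O(\beta^2)$ for all $j$. By \eqref{eq:HSdual}, $\HS_q((1-\eps)V)\ge\eps\mu-O(\beta^2)$. Take $\beta$ to be a small constant multiple of $\eps$.
\end{proof}

\section{Inner Bound via Markov Random Codes}\label{sec:inner}

From now on $Y$ is the drifting word of order $1$, and $S(x)=\E K(x,Y)$. Thus $Y_1$ is uniform, and each later symbol copies its predecessor with probability $a$ and is a fresh uniform symbol otherwise. For this chain we can write down an exact recursion. For nonempty $x$ let
\[
K_D=aK(x_{>1},Y),\qquad K_I=bK(x,Y_{>1}),\qquad K_{DI}=abK(x_{>1},Y_{>1}).
\]
These are the best weights of alignments that begin with a deletion, with an insertion, and with one of each. By \eqref{eq:lip}, $K_{DI}\le\min\{K_D,K_I\}$, and so
\[
D(x):=\E\big[\one\{Y_1\ne x_1\}\,(\min\{K_D,K_I\}-K_{DI})\big]\ge0.
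\]
For $q=2$ and $b\to0$, the next lemma reduces to the computation in \cite[Lemma 3.2]{CDR}.

\begin{lemma}\label{lem:identity}
For every symbol $c$ and word $x$,
\[
S(cx)=\lambda_*S(x)-\frac{D(cx)}\nu,\quad\text{where}\quad
\lambda_*=\frac{1+(q-1)a-qab}{q-(q-1)b-ab},\quad \nu=\frac{q-(q-1)b-ab}q.
\]
In particular, $S(x)\le\lambda_*^{|x|}$.
\end{lemma}

\begin{proof}
Let $\tau=(1-a)/q$ and $g_d(x)=\E[K(x,Y)\one\{Y_1=d\}]$. The chain is stationary and reversible, so
\[
\E\big[K(x,Y_{>1})\one\{Y_1=d\}\big]=ag_d(x)+\tau S(x).
\]
By \eqref{eq:rec}, $g_c(cx)-ag_c(x)=\tau S(x)$. For $d\ne c$, write the maximum in \eqref{eq:rec} as the sum minus the minimum. This gives
\[
g_d(cx)=ag_d(x)+b\big(ag_d(cx)+\tau S(cx)\big)-ab\big(ag_d(x)+\tau S(x)\big)-D_d,
\]
where $D_d$ is the contribution of the event $Y_1=d$ to $D(cx)$. With $\Delta=S(cx)-aS(x)$, this reads
\[
(1-ab)\big(g_d(cx)-ag_d(x)\big)=b\tau\Delta-D_d.
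\]
Sum over $d\ne c$ and add $1-ab$ times the equation for $c$:
\[
(1-ab)\Delta=(1-ab)\tau S(x)+(q-1)b\tau\Delta-D(cx).
\]
The lemma follows, because $1-ab-(q-1)b\tau=\nu>0$ and $a+(1-ab)\tau/\nu=\lambda_*$.
\end{proof}

\begin{theorem}\label{thm:inner}
For $u,v\in(0,1)$, let $m>1$ be the larger root of
\begin{equation}\label{eq:m}
m+\frac{uv}m=1+uv+(q-1)(1-u)(1-v).
\end{equation}
Then $C_q(\gamma,\delta)\ge\Lambda:=\ln(m^{1-\delta}u^\delta v^\gamma)$. In particular, $C_q(\gamma,\delta)\ge\Psi_q(\gamma,\delta)$ whenever $\delta\le1-1/q$ and $\gamma\le(q-1)(1-\delta)$.
\end{theorem}

\begin{proof}
Set $a=v/m$ and $b=u$. Then \eqref{eq:m} says exactly that $\lambda_*=1/m$. We now use $Y_{\le n}$ as a random \emph{codeword}, so the two kinds of errors exchange roles. Fix a finite word $y$. Suppose it can be obtained from $Y_{\le n}$ by $d\le\delta n$ deletions and $i\le\gamma n$ insertions. Then $|y|=n-d+i$ and $K(y,Y)\ge a^ib^d$, so
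\[
m^{|y|}K(y,Y)\ge m^n(u/m)^dv^i\ge e^{\Lambda n}.
\]
By Markov's inequality and Lemma~\ref{lem:identity},
\begin{equation}\label{eq:markov}
\Pr[\,y\text{ can be obtained from }Y_{\le n}\,]\le e^{-\Lambda n}\,m^{|y|}S(y)\le e^{-\Lambda n}.
\end{equation}

We may assume $\Lambda>0$. For $0<\eta<\Lambda$, draw $\lfloor e^{(\Lambda-\eta)n}\rfloor$ independent codewords. There are at most $2q^{(1+\gamma)n}$ possible received words. The probability that one of them can be obtained from $L+1$ of the samples is thus at most $2q^{(1+\gamma)n}e^{-\eta n(L+1)}$. This tends to $0$ for $L=\lceil(1+\gamma)(\ln q)/\eta\rceil$. Outside this event no sample occurs more than $L$ times, so removing repetitions does not affect the rate. This proves $C_q\ge\Lambda$.

Let $s=1-1/q$. Since $m>1$, equation \eqref{eq:m} gives $m\ge1+(q-1)(1-u)(1-v)\ge q(1-su)(1-sv)$. Choose
\begin{equation}\label{eq:uv}
u=\frac\delta s,\qquad v=\frac\gamma{s(1-\delta+\gamma)},
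\end{equation}
passing to a limit if either is $0$ or $1$. Then
\begin{equation}\label{eq:Lambda}
\Lambda=\Psi_q(\gamma,\delta)+(1-\delta)\ln\frac m{q(1-su)(1-sv)}\ge\Psi_q(\gamma,\delta),
\end{equation}
as claimed.
\end{proof}

The example in the introduction uses $u=v=0.3$ in this theorem and $k=2$ in \eqref{eq:Rk}.

\begin{corollary}\label{cor:tight}
Let $\delta\le1-1/q$ and $\gamma\le(q-1)(1-\delta)$. If $q\ge3$, then $0\le C_q-\Phi_q\le O((\gamma+\delta)/\sqrt q)$, with an absolute implied constant. For every $q\ge2$, if $\gamma\delta=0$ then $C_q=\Psi_q$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:inner} gives $C_q\ge\Psi_q\ge\Phi_q$. For the upper bounds use \eqref{eq:Rk} with $k=\lceil\sqrt q\,\rceil$, with $k=1$ if $\gamma=0$, and with $k=q$ if $\delta=0$.
\end{proof}

The case $q=2$, $\delta=0$ is \cite[Theorem 1.1]{CDR}. In terms of binary relative entropy, $\Psi_q(0,\delta)=\mathrm{KL}(1-\delta\,\|\,\frac1q)$ and $\Psi_q(\gamma,0)=(1+\gamma)\mathrm{KL}(\frac1{1+\gamma}\,\|\,\frac1q)$. Both vanish quadratically at the boundary, so the two endpoints must be excluded in Theorem~\ref{thm:cubic}.

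\section{Matching Bounds for Small Error Rates}

Theorem~\ref{thm:inner} discards the term $D$ in Lemma~\ref{lem:identity}. For small weights we can evaluate this term, which sharpens the inner and the outer bound together. In this section and the appendix, implied constants depend only on $q$.

\begin{theorem}\label{thm:low}
Fix $q\ge2$. As $\sigma=\gamma+\delta\to0$,
\[
C_q(\gamma,\delta)=\Psi_q(\gamma,\delta)+\frac{3q-2}{(q-1)^2}\,\gamma\delta+O\big(\sigma^{5/2}\ln^2(1/\sigma)\big).
\]
\end{theorem}

Let $\eps>0$ be sufficiently small and $w=\lceil10\ln(1/\eps)\rceil$. A \emph{periodic block} is a word of length $w$ with period at most $4$. There are at most $2q^4$ of them. A word $x$ is \emph{regular} if $|x|\ge10w$ and $x_{\le10w}$ has no periodic block as a substring. A word is \emph{alternating} if it has the form $cdcd\cdots$ with $c\ne d$. Let $e(x)$ be the number of alternating prefixes of $x$ with length in $[2,w]$.

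Alternating substrings are known to govern the overcounting in balls with one deletion and one insertion \cite{SD}. They play the same role in the following lemma, which is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Let $0<a,b\le\eps$. For every nonempty $x$, the quantity $\ln\big(S(x)/S(x_{>1})\big)$ lies between $\ln\lambda_*-O(\eps)$ and $\ln\lambda_*$. If $x$ is regular, it equals $\ln\lambda_*-ab\,e(x)+O(w^3\eps^3)$.
\end{lemma}

A uniformly random word of length $t\ge2$ is alternating with probability $(q-1)q^{1-t}$. These probabilities sum to $1$, so $e$ has mean close to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By Corollary~\ref{cor:tight} we may assume $\gamma,\delta>0$. Put $s=1-1/q$ and $\eps=A\sigma$, where $A$ is a large constant depending on $q$.

\emph{Inner bound.} Take $u,v$ as in \eqref{eq:uv}, with $a=v/m$ and $b=u$. Both weights are at most $\eps$. By \eqref{eq:m},
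\[
m-q(1-su)(1-sv)=uv\Big(2-\frac1q-\frac1m\Big)=2s\,uv+O(\eps^3).
\]
Also $ab=uv/q+O(\eps^3)$. Hence \eqref{eq:Lambda} gives
\begin{equation}\label{eq:second}
\Lambda+ab=\Psi_q+\frac{(2s+1)uv}q+O(\eps^3)=\Psi_q+\frac{3q-2}{(q-1)^2}\gamma\delta+O(\eps^3).
\end{equation}

Let $\alt'(x)$ be the sum of $e$ over the regular suffixes of $x$. For a uniform word of length $10w$, the mean of $e\cdot\one\{\text{regular}\}$ is $1-O(w^2q^{-w})=1-O(\eps)$. The law of $10w$ consecutive symbols of $Y$ has density $1+O(w\eps)$ with respect to the uniform law. By the ergodic theorem, $\alt'(Y_{\le n})\ge(1-O(w\eps))n$ with probability tending to $1$ as $n\to\infty$. We draw codewords conditioned on this event, which at most doubles any probability.

One insertion or deletion changes $\alt'$ by $O(w^2)$. So every word $y$ obtainable from such a codeword has $\alt'(y)\ge(1-O(w^2\eps))n$. For these $y$, Lemma~\ref{lem:local} gives
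\[
m^{|y|}S(y)\le\exp\big(-abn+O(w^3\eps^3n)\big).
\]
Insert this in \eqref{eq:markov}. The random coding argument of Theorem~\ref{thm:inner} then gives $C_q\ge\Lambda+ab-O(w^3\eps^3)$, and \eqref{eq:second} yields the inner bound.

\emph{An attainable value.} We show that, for $a,b\le\eps$,
\begin{equation}\label{eq:attain}
\lambda=\lambda_*\exp\big(-ab-O(w^2\eps^{5/2})\big)\quad\text{is attainable.}
\end{equation}
Let $\alt(x)$ be the sum of $e$ over all suffixes of $x$. For uniform $x\in[q]^n$ its mean is at most $n$, and changing one symbol changes it by at most $w^2$. By McDiarmid's inequality \cite{McD}, $\Pr[\alt(x)>(1+\xi)n]\le e^{-2\xi^2n/w^4}$. We have $\lambda_*=(1+O(\eps))/q$. So for a suitable $\xi=O(w^2\sqrt\eps)$, at most $\lambda_*^{-n}$ words satisfy $\alt(x)>(1+\xi)n$. Call them \emph{exceptional}. A uniformly random exceptional word, extended arbitrarily, gives expected weight at least $\lambda_*^n$ to each exceptional $x$.

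For the other words we use a modification $\widetilde Y$ of $Y$. Before each symbol of $Y$, independently, insert $g$ uniformly random periodic blocks, where $g\ge0$ has probability $(1-\eps^3)\eps^{3g}$.

Let $x\in[q]^n$ not be exceptional. Remove from $x$ a maximal family of disjoint periodic blocks, say $N$ of them, and call the result $x'$. By maximality, a suffix of $x'$ is regular unless it starts within $10w$ positions before a junction or the end. So at most $10w(N+1)$ nonempty suffixes are irregular. Also $\alt(x')\le(1+\xi)n+w^2N$.

Given $Y$, consider an alignment of $x'$ with $Y$ that has $i$ insertions. It uses at most $n+i$ symbols of $Y$. It extends to an alignment of $x$ with $\widetilde Y$ of the same weight if the blocks inserted along this prefix are exactly the $N$ removed blocks, placed where the alignment crosses the junctions. This has probability at least $(\eps^3/2q^4)^N(1-\eps^3)^{n+i+1}$. Let $S'$ be $S$ computed with $(1-\eps^3)b$ in place of $b$, and use the alignment that is optimal for these weights. The law of $Y$ does not depend on $b$, so
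\[
\E K(x,\widetilde Y)\ge\Big(\frac{\eps^3}{2q^4}\Big)^N(1-\eps^3)^{n+1}S'(x').
\]
The change in $b$ alters $\ln\lambda_*$ by $O(\eps^4)$. Therefore Lemma~\ref{lem:local} gives
\[
\ln S'(x')\ge(n-wN)\ln\lambda_*-ab\,\alt(x')-O(w^3\eps^3n)-O(w\eps)(N+1).
\]
For small $\eps$ these bounds combine to
\[
\E K(x,\widetilde Y)\ge\frac14\Big(\frac{\eps^3\lambda_*^{-w}}{4q^4}\Big)^N\lambda^n\ge\frac{\lambda^n}4,
\]
with $\lambda$ as in \eqref{eq:attain}. The last step uses $\lambda_*^{-w}\ge(3/2)^w\ge\eps^{-4}$. Choosing between the two random words by a fair coin proves \eqref{eq:attain}.

\emph{Outer bound.} We apply Lemma~\ref{lem:reduce}. If $z=\max\{a,b\}>\eps$, we use the attainable value $\max\{\lambda_1,\lambda_q\}\ge(1+z/2)/q$. The objective in that lemma is then at most
\[
\ln q+\sigma\ln z-z/3\le\ln q+\sigma\ln\sigma+\sigma(\ln A-A/3).
\]
Since $\Psi_q\ge\ln q+\sigma\ln\sigma-O(\sigma)$, this is less than $\Psi_q$ once $A$ is large enough.

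If $a,b\le\eps$, we use \eqref{eq:attain}. Let $\lambda_0=sa+\frac1{q(1-sb)}$. Direct expansion gives $\ln\lambda_*=\ln\lambda_0-2s\,ab+O(\eps^3)$. Up to an error $O(w^2\eps^{5/2})$, the objective is therefore
\[
\phi(a,b)=\ln\frac{a^\delta b^\gamma}{\lambda_0}+(2s+1)ab.
\]
The first term is at most $\Psi_q$, by \eqref{eq:legendre} with $r=s$. Because $\gamma,\delta>0$, the function $\phi$ attains its maximum on $(0,\eps]^2$, and both partial derivatives are nonnegative at a maximizer. This means $\delta/a\ge q-1-O(\eps)$ and $\gamma/b\ge s-O(\eps)$. At that point $ab\le q\gamma\delta/(q-1)^2+O(\eps^3)$, so
\[
\max\phi\le\Psi_q+\frac{3q-2}{(q-1)^2}\gamma\delta+O(\eps^3).\qedhere
\]
\end{proof}

\appendix
\begin{center}\bfseries\Large Appendix\end{center}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

By Lemmas~\ref{lem:drift} and~\ref{lem:identity}, $\lambda_1\le S(x)/S(x_{>1})\le\lambda_*$. Both ends are $(1+O(\eps))/q$, which proves the first assertion. Now let $x$ be regular. By Lemma~\ref{lem:identity} and $\nu=1-O(\eps)$, it suffices to show that
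\begin{equation}\label{eq:D}
D(x)=\big(ab\,e(x)+O(w^3\eps^3)\big)S(x).
\end{equation}
We first bound the contribution of alignments with three early errors. We then show that the rest of $D(x)$ comes from alternating prefixes.

\paragraph{Alignments with three early errors.}
All transition probabilities of $Y$ are $(1+O(\eps))/q$. Together with the first assertion, this gives, for $i,j\le10w$,
\begin{equation}\label{eq:cond}
\E\big[K(x_{>i},Y_{>j})\bigm|Y_{\le j}\big]=(1+O(\eps))\,S(x_{>i})=(1+O(w\eps))\,q^iS(x).
\end{equation}
An \emph{error} is a deletion or an insertion. Call an alignment \emph{noisy} if at least three of its first $8w$ steps are errors, and let $J$ be the largest weight of a noisy alignment of $x$ with $Y$. There are $O(w^3)$ possible step sequences up to the third error. A sequence with $g$ matches is valid with probability $O(q^{-g})$, has weight at most $\eps^3$, and ends at a point $(i,j)$ with $i\le g+3$. Its validity depends only on $Y_{\le j}$. By \eqref{eq:cond},
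\[
\E J=O(w^3\eps^3)S(x).
\]

\paragraph{Alternating prefixes.}
For each $t\in[2,w]$ such that $x_{\le t}$ is alternating, let $\mathcal E_t$ be the following event: $Y_{\le7w}$ is obtained from $x_{\le7w}$ by exchanging the two letters of $x_{\le t}$ in the first $t$ positions. These $e(x)$ events are disjoint. Let $\mathcal E$ be their union, and put
\[
Z=abK(x_{>7w},Y_{>7w}),\qquad\Xi=\one\{Y_1\ne x_1\}\big(\min\{K_D,K_I\}-K_{DI}\big).
\]
Then $\E\,\Xi=D(x)$, and \eqref{eq:cond} gives $\E[Z\one_{\mathcal E_t}]=ab(1+O(w\eps))S(x)$. So \eqref{eq:D} follows from the pointwise bounds
\[
Z\one_{\mathcal E}-J\ \le\ \Xi\ \le\ Z\one_{\mathcal E}+J.
\]

\paragraph{Proof of the lower bound.}
Outside $\mathcal E$ it holds because $\Xi\ge0$. On $\mathcal E_t$ we can delete $x_1$, match $x_2\cdots x_t$ with $Y_1\cdots Y_{t-1}$, insert $Y_t$, and match up to $(7w,7w)$. Hence $K_D\ge Z$, and symmetrically $K_I\ge Z$. Since $Y_2\ne x_2$, an alignment that begins with a deletion and an insertion makes a third error in its next step. Hence $K_{DI}\le J$.

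\paragraph{Proof of the upper bound.}
We may assume that $Y_1\ne x_1$ and $\min\{K_D,K_I\}>J$. Take alignments $\pi_D$ and $\pi_I$ of weights $K_D$ and $K_I$ that begin with a deletion and an insertion, respectively. Neither is noisy, so each makes at most one further error in its first $8w$ steps.

Consider the three intervals $(w,2w]$, $(3w,4w]$ and $(5w,6w]$ of positions in $Y$. A single error interrupts at most one of them. So both alignments cross some one interval by $w$ consecutive matches. There $\pi_D$ follows a diagonal $i-j\in\{0,1,2\}$, and $\pi_I$ follows a diagonal $i-j\in\{0,-1,-2\}$. If these diagonals were different, then $x_{\le10w}$ would contain a periodic block, contrary to regularity. So both are the main diagonal. Each alignment has therefore already made exactly one deletion and one insertion, and it continues by matches to $(7w,7w)$. By optimality, $K_D=K_I=Z$.

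Let $t$ be the last index up to $7w$ with $Y_t\ne x_t$. If $t=1$, then $K_{DI}=Z$ by \eqref{eq:rec}, and $\Xi=0$. Suppose $t\ge2$. After returning to the main diagonal, each alignment makes only matches until $(7w,7w)$. So neither returns before $(t,t)$. This gives $Y_j=x_{j+1}$ and $Y_{j+1}=x_j$ for all $j<t$. Since $x_1\ne Y_1=x_2$, the word $x_{\le t}$ is alternating, and $Y_{\le t}$ is obtained from it by exchanging its two letters. Regularity gives $t<w$. Thus $\mathcal E_t$ holds and $\Xi\le Z$. \qed

\end{document}
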